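# Axiomatizing Multiplication Without Addition

Claude

*Autonomous unpublished manuscript*

## Abstract.

Shapiro's Model Inference System [Shapiro 81] learns multiplication with the help of addition, and exponentiation with the help of multiplication. This paper asks whether the help is needed.

For multiplication it is not. Five Horn sentences, which mention only zero, successor and times, imply the whole multiplication table. It follows that no recursively enumerable model over the natural numbers needs a theoretical term, as long as times is among its predicates. With two more sentences the derivations have quasi-polynomial length. On the other hand, every axiomatization of times alone must, for almost all inputs of comparable size, multiply numbers much larger than both. For exponentiation the help is needed, even if non-Horn sentences are allowed.

The main result settles the question for every quadratic polynomial with natural coefficients, in any number of variables. Such a polynomial can be axiomatized without theoretical terms if and only if its values have bounded gaps. Thus the sum of two squares needs a theoretical term and the sum of three squares does not. The criterion fails in degree three.

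## 1. Introduction.

We study the following question:

> *Suppose that the only observable facts are the values of one arithmetical function, and that our language names nothing except this function, zero and successor. Is there a finite set of true hypotheses that accounts for all the facts?*

If there is none, then no inference algorithm can succeed until the language is enlarged. The added predicates are called *theoretical terms* in [Shapiro 81], and *invented predicates* in later work.

### 1.1. Some Answers.

The first example in [Shapiro 81] axiomatizes multiplication by means of the sentence

    times(X,Y',Z) ← times(X,Y,W) & plus(W,X,Z)

where Y' is the successor of Y. A term can add only a constant to a variable, so the call to plus looks unavoidable. Figure 1-1 avoids it.

**Figure 1-1:** Multiplication Alone.

```
The Domain:    Natural numbers.

The Language:  0, X', times(X,Y,Z)

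Theory:   (1)  times(0,Y,0)
          (2)  times(X,0,0)
          (3)  times(0',Y,Y)
          (4)  times(X,Y,Z)  ← times(U,W,Y) & times(X,W,V) & times(U,V,Z)
          (5)  times(D',Y,Z) ← times(U,Y,A') & times(D,W,A) & times(D',W,V)
                               & times(D,V',B) & times(U,Z,B')
```

For example, sentence (5) obtains 5·7=35 from 3·7=21, 4·5=20, 5·5=25, 4·26=104 and 3·35=105. The multiplier 3 is the inverse of 7 modulo 4.

Figure 1-2 lists some of the other answers obtained below.

**Figure 1-2:** Which Functions Need a Theoretical Term.

| Function | Theoretical term needed? |
|---|---|
| $xy$ | no |
| $x^2$ | yes |
| $x^2+y^2$ | yes |
| $x^2+y^2+w^2$ | no |
| $(x+y)^2+3x+y$ | no |
| $xy^2+x^2+y$ | yes |
| $x^y$ | yes |

### 1.2. Relation to Earlier Work.

With additional predicates, every recursively enumerable relation has a finite Horn axiomatization [Tärnlund 77]. The analogous result for first order theories is in [Kleene 52]. Shapiro showed that such predicates are sometimes necessary, using the theorem of [Angluin & Hoover 84] that a single unary predicate on strings can axiomatize only a regular set. Stahl [Stahl 95] studied which hypothesis languages benefit from predicate invention. These results do not decide the case of multiplication, which learning systems continue to acquire through addition; a recent example is [Magiera et al. 26]. We know of no earlier axiomatization of times alone.

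The closest positive result is Julia Robinson's definition of addition from multiplication and successor [Robinson 49]: for $z\ge1$,

$$x+y=z \iff (xz+1)(yz+1)=z^2(xy+1)+1 .$$

This presupposes the multiplication table. If it is substituted for plus in Shapiro's sentence, then a product with value $z$ requires the product $z\cdot z$, and the recursion never starts. We use Robinson's identity only after the table has been derived.

The closest negative result is that the algebra with zero, successor and squaring has no finite equational specification without hidden functions [Bergstra & Tucker 87]. The entry for $x^2$ in Figure 1-2 is its clausal counterpart.

### 1.3. Overview of the Paper.

Section 2 fixes the definitions. Section 3 proves Figure 1-1 correct and draws the consequences for other models. Section 4 examines the cost of doing without addition. Section 5 shows that long gaps between values force the use of a theoretical term. Section 6 proves that for quadratic polynomials nothing else does.

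## 2. Defining the Problem.

### 2.1. Models and Axiomatizations.

Our languages have the constant 0, the successor function and finitely many predicate symbols, without equality. Every model has the domain $\mathbb N=\{0,1,2,\dots\}$. For a constant $k$, the term $X+k$ is $X$ followed by $k$ successors. Sentences are clauses, and a *Horn sentence* has exactly one atom in its conclusion.

A *derivation* from a set $T$ of Horn sentences is a finite sequence of ground atoms. Each is the conclusion of a ground instance of a sentence of $T$ whose condition consists of earlier atoms. A ground atom follows from $T$ exactly when it has a derivation [Van Emden & Kowalski 76].

**Definition 2.1:** An *axiomatization* of a model $M$ is a finite set of Horn sentences, true in $M$, that implies all ground atoms true in $M$. For $f:\mathbb N^n\to\mathbb N$, let $M_f$ be the model whose only predicate $F(X_1,\dots,X_n,Z)$ means $f(X_1,\dots,X_n)=Z$. We call $f$ *self-axiomatizable* if $M_f$ has an axiomatization.

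These are Shapiro's atomic-complete axiomatizations. His *ground-complete* axiomatizations may contain arbitrary true clauses, and must also imply the negation of every false ground atom.

### 2.2. Available Relations.

A *positive formula* is built from atoms and equations between terms by &, ∨ and ∃. An equation $X=Y+k$ with $k<0$ means $X+|k|=Y$.

If $\varphi$ is positive, then $P\leftarrow\varphi$ abbreviates finitely many Horn sentences. To obtain them, rename the bound variables apart, drop the quantifiers, pass to disjunctive normal form, and take one sentence for each disjunct. Remove its equations by applying their most general unifier, or discard the sentence if there is none.

We say that $\varphi(r)$ is *derived* from $T$ if it holds when exactly the atoms derivable from $T$ are taken to be true.

**Definition 2.2:** A relation $R$ is *available* in $M$ if there are a positive formula $\varphi$ and a finite set $T$ of Horn sentences true in $M$ such that $\varphi$ defines $R$ in $M$, and $\varphi(r)$ is derived from $T$ for every $r\in R$.

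A relation defined positively from available relations is available, since we may take the union of the sets $T$.

**Lemma 2.3:**

1. If all predicates of $M$ are available, then $M$ has an axiomatization.
2. Let $m\ge1$. Suppose that a positive formula $\varphi(x,y,z)$ implies $x+y=z$ in $M$, and that some finite true $T$ derives $\varphi(x,y,x+y)$ for all multiples $x,y$ of $m$. Then addition is available.
3. Suppose that addition is available, and so is the graph of some $q(x)=ax^2+bx+c$ with natural coefficients and $a\ge1$. Then every recursively enumerable relation is available.

**Proof:** For 1, add $P(X)\leftarrow\varphi(X)$ for every predicate $P$ and its formula $\varphi$.

For 2, use the disjunction over $0\le i,j<m$ of

$$\exists u,v,w\ \big(x=u+i\ \&\ y=v+j\ \&\ z=w+i+j\ \&\ \varphi(u,v,w)\big).$$

For 3, every linear equation with integer coefficients is available. Now $s=x^2$ if and only if $as+bx+c=q(x)$, and $z=xy$ if and only if $2z+x^2+y^2=(x+y)^2$. So every polynomial equation is available. By the Davis–Putnam–Robinson–Matiyasevich theorem [Matiyasevich 70], every recursively enumerable relation is a projection of the set of natural solutions of such an equation. ■

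## 3. Deriving the Multiplication Table.

In Sections 3 and 4, the *pair* $(x,y)$ stands for the atom times$(x,y,xy)$.

**Theorem 3.1:** Figure 1-1 is an axiomatization of multiplication.

**Proof:** Sentences (1)–(3) are true, and (4) says that $x(uw)=u(xw)$. The condition of (5) says that

$$uy=dw+1,\qquad v=(d+1)w,\qquad uz=d(v+1)+1 .$$

Hence $uz=(d+1)(dw+1)=(d+1)uy$. The first equation shows that $u\ne0$, so $z=(d+1)y$ and (5) is true.

We derive the pairs $(x,y)$ in lexicographic order. By (1)–(3) we may assume that $x=d+1\ge2$ and $y\ge1$.

*Case 1:* Some prime $u$ divides both $d$ and $y$. Write $y=uw$. Then $u<x$ and $w<y$, and (4) derives $(x,y)$ from the earlier pairs $(u,w)$, $(x,w)$ and $(u,xw)$.

*Case 2:* $d$ and $y$ are coprime. Choose $1\le u\le d$ and $w\ge0$ with $uy=dw+1$. Then $w<y$, and (5) derives $(x,y)$ from the earlier pairs $(u,y)$, $(d,w)$, $(x,w)$, $(d,xw+1)$ and $(u,xy)$. ■

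Consequently a language that contains times never has to be enlarged.

**Theorem 3.2:** Let $M$ be a model, one of whose predicates is multiplication. Then $M$ has an axiomatization if and only if all its predicates are recursively enumerable. It has a finite ground-complete axiomatization if and only if they are all recursive.

**Proof:** Both conditions are necessary, because the consequences of a finite theory can be enumerated.

Multiplication is available by Theorem 3.1. Robinson's identity, applied to $x+1$, $y$ and $z+1$, makes addition available. Lemma 2.3 now gives the first claim.

If a predicate $P$ is recursive, then its complement is also available, by some formula $\varphi$. Add the sentences that derive $\varphi$, and the true clauses $\leftarrow P(X)\ \&\ \varphi(X)$. These imply the negation of every false ground atom of $P$. ■

In the recursive case the length of the shortest derivation of a true atom has a recursive bound. So $M$ is $h$-easy for some recursive $h$, and is identified in the limit, in its own language, by the algorithm of [Shapiro 81, Theorem 3.1].

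## 4. The Cost of Removing Addition.

### 4.1. An Upper Bound.

Add two sentences to Figure 1-1:

```
(6)  times(X,Y,Z)  ← times(U,W,X) & times(W,Y,V) & times(U,V,Z)
(7)  times(D',Y,Z) ← times(U',Y,A) & times(D,W,A') & times(D',W,V')
                     & times(D,V,B') & times(U',Z,B)
```

Sentence (6) is associativity. The condition of (7) gives $uy=dw-1$ and $uz=d((d+1)w-1)-1=(d+1)uy$ with $u\ge1$. So (7) is true as well.

**Theorem 4.1:** For $x\ge2$ and $y\ge1$, the pair $(x,y)$ has a derivation from (1)–(7) of length at most $x^{O(\log x)}y$.

**Proof:** We show by induction on $j\ge1$ that, for all $m\ge1$, the pairs in $[0,2^j]\times[0,m]$ have derivations inside $[0,2^j]\times[0,2^{j(j+1)}m]$. This suffices, since a derivation need not repeat an atom. For $j=1$ use the derivations of Theorem 3.1.

Let $j\ge2$, and call the pairs in $[0,2^{j-1}]\times[0,4^jm]$ *low*. By induction they have derivations within the required bounds. If $k\le2^{j-1}$ and $n\le2^jm$, then (6) derives $(2k,n)$ from the low pairs $(2,k)$, $(k,n)$ and $(2,kn)$. This covers even $x$.

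For odd $x=d+1\ge3$ we use induction on $y\ge1$. A common prime factor of $d$ and $y$ is at most $2^{j-1}$, since $d$ is even. So Case 1 of Theorem 3.1 uses only $(x,w)$ and low pairs.

In Case 2, choose $1\le u\le d/2$ with $uy=dw\pm1$ and $w<y$. If $d=2$ or $y=1$, we can take $u=1$ and the sign $+$. Otherwise one of the two signs is possible, and $w\le y/2+1/4<y$. Then (5) or (7) derives $(x,y)$ from $(x,w)$, the low pairs $(u,y)$ and $(u,xy)$, and the pairs $(d,w)$ and $(d,xw\pm1)$, which were obtained by (6). ■

### 4.2. Recursion on Larger Arguments.

In Shapiro's theory, the recursive call to times has a smaller input. Sentence (5) instead feeds the output back as an input. Some such growth occurs in every axiomatization, so a learner that admits only recursion on smaller inputs will find none.

**Theorem 4.2:** Let $T$ be an axiomatization of multiplication alone, and let $C\ge1$. For all but $o(N^2)$ of the pairs with $N<x,y\le2N$, every derivation of $(x,y)$ from $T$ contains a pair $(a,b)$ with $\max(a,b)>CN$.

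**Proof:** Let $K$ bound the number of successors in a term of $T$, and let $N$ be large. Suppose that $(x,y)$ has a derivation in which all factors are at most $CN$. Consider its first atom with product $xy$, and the sentence that produced this atom.

Since $xy>K$, the last term of the conclusion contains a variable. This variable occurs elsewhere in the sentence, for otherwise increasing it would give a false instance. Hence another argument lies within $K$ of $xy$. It is too large to be a factor, so it is the product in an earlier atom. Therefore

$$xy+c=ab,\qquad 1\le|c|\le K,\qquad N/(2C)\le a,b\le CN .$$

Fix $c$. We count these pairs $(x,y)$ by the method of Erdős for the multiplication table [Erdős 55]. Take a finite set of primes whose reciprocals have a large sum $L$, all of them greater than $|c|$ and $L$. Let $\omega(n)$ count those that divide $n$.

As $N\to\infty$, the events $p\mid xy+c$ become independent, with probabilities at most $1/p$. The event $p^2\mid xy+c$ has limiting probability at most $1/p^2$. By Chebyshev's inequality, all but $O(N^2/L)$ pairs have $\omega(xy+c)\le3L/2$ and no such square divisor.

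For these pairs $\omega(a)+\omega(b)\le3L/2$, so we may assume that $\omega(a)\le3L/4$. By Chebyshev's inequality again, there are $O(N/L)$ such $a\le CN$. Given $a$ and $x$, the congruence $xy\equiv-c\pmod a$ has at most $|c|$ solutions modulo $a$, and so at most $|c|(2C+1)$ solutions in $(N,2N]$.

The total is $O(N^2/L)$ for large $N$, with a constant independent of $L$. Since $L$ may be arbitrarily large, the theorem follows. ■

## 5. When Theoretical Terms Are Necessary.

An infinite set of numbers has *bounded gaps* if the differences between its consecutive elements are bounded. For $\theta\ge1$ and $t\ge0$, the *$(\theta,t)$-shift* of a ground atom adds $t$ to every argument greater than $\theta$.

**Lemma 5.1:** Let a set of true ground atoms of $M$, called *loose*, be closed under shifts. Suppose that for every other ground atom, and every $\theta\ge1$ below its largest argument, the $(\theta,t)$-shift is false for all large $t$. Let $H$ be the set of largest arguments of the true atoms that are not loose. If $H$ is infinite and has unbounded gaps, then no finite set of clauses true in $M$ implies all true ground atoms.

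**Proof:** Let $T$ be a finite set of true clauses, with at most $V$ variables in a clause and at most $K\ge1$ successors in a term. Choose $N$ such that $H$ does not meet $(N,N+(V+1)K]$.

Let $M^*$ make true just the loose atoms and the true atoms with all arguments at most $N$. It omits some true atom, since $H$ is infinite. So it suffices to show that $T$ is true in $M^*$.

Suppose that a ground instance of a clause of $T$ is false in $M^*$. One of the intervals $(\theta-K,\theta]$, for $\theta=N+K,\dots,N+(V+1)K$, contains the value of no variable. An argument then exceeds $\theta$ exactly when it contains a variable whose value exceeds $\theta$. So shifting all atoms by $(\theta,t)$ gives another instance of the clause.

The atoms of the condition remain true in $M$, since each is loose or unchanged. An atom of the conclusion is not loose. If it has an argument above $\theta$, it becomes false for large $t$. Otherwise it is unchanged, and it is false in $M$, or else its largest argument would lie in $H\cap(N,\theta]$. For large $t$ we obtain an instance false in $M$, a contradiction. ■

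**Theorem 5.2:** For each of the following functions $f$, no finite set of clauses true in $M_f$ implies all true ground atoms:

1. a polynomial with $f(x)\ge x_i^2$ for all $x$ and $i$, whose values have unbounded gaps;
2. $x^y$, with $0^0=1$;
3. $xy^2+x^2+y$.

**Proof:** Call an atom $F(x,y,z)$ *exceptional* if $\min(x,y)\le1$ in case 2, or if $x=0$ in case 3. In case 1 no atom is exceptional. A shift acts injectively on numbers and fixes 0 and 1. It therefore keeps an exceptional atom exceptional and preserves its truth value. Take the true exceptional atoms as the loose ones.

Consider any other atom. If an input is shifted, then the value of $f$ grows faster than linearly in $t$. If only the last argument is shifted, then the value of $f$ stays fixed. Either way the atom is false for large $t$.

In case 1, $H$ is the set of values of $f$. In case 2 it consists of perfect powers, which have density zero. In case 3 it has at most $\sum_{1\le x\le\sqrt N}(\sqrt{N/x}+1)=O(N^{3/4})$ elements up to $N$. Lemma 5.1 applies in each case. ■

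So exponentiation does need a theoretical term, and by Theorem 3.2 the single term times is enough.

## 6. A Criterion for Quadratic Polynomials.

**Theorem 6.1:** Let $f(x_1,\dots,x_n)$, $n\ge1$, be a polynomial of degree at most two with natural coefficients, in which every variable occurs. The following are equivalent:

1. $f$ is self-axiomatizable.
2. Some finite set of clauses true in $M_f$ implies all true ground atoms.
3. The values of $f$ have bounded gaps.

The work lies in constructing the axiomatizations. There are three situations, and each has its own order of derivation:

- Some variable is not squared. We derive the atoms one line at a time.
- All variables are squared, and the quadratic part has rank one. We derive them one level set of a linear form at a time.
- All variables are squared, and the rank is higher. We derive them in order of their values.

### 6.1. A Variable That Is Not Squared.

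Fix the values of all variables but one, which is not squared. We call the resulting set of true atoms a *line*. If its slope is $s$, then it is derived from one fact and the true sentence $F(\dots Y'\dots,Z+s)\leftarrow F(\dots Y\dots,Z)$. So any finite collection of lines may be assumed derived.

**Lemma 6.2:** Let $f=ay+B(x)$, where $a\ge1$, $x$ is a tuple of variables and $B$ has degree at most two. Then $f$ is self-axiomatizable.

**Proof:** The sentence $F(X,Y',Z+a)\leftarrow F(X,Y,Z)$ derives the line at $x$ from $F(x,0,B(x))$. Consider the formula

$$\bigvee_{r<a}\exists Y,V,V_1\ \big(W=V+r\ \&\ W_1=V_1+r\ \&\ F(0,Y,V+B(0))\ \&\ F(X,Y,V_1)\big).$$

It defines $W_1=W+B(X)$. At $X=x$ it is derived for every $W$, once the lines at $0$ and $x$ are derived.

For each unit vector $e_i$ we have

$$B(x+3e_i)+3B(x+e_i)=3B(x+2e_i)+B(x).$$

Include the true sentence $F(X+3e_i,0,Z)\leftarrow\varphi$, where $\varphi$ expresses $Z+3B(X+e_i)=3B(X+2e_i)+B(X)$ by seven uses of the formula above. Starting from the lines at which all coordinates of $x$ are at most 2, induction on the sum of the coordinates derives every line. ■

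In the next two lemmas, $G(X,Y,Z)$ is an atom of $M_f$ that expresses $g(X,Y)=Z$, where

$$g(x,y)=axy+cx^2+by+dx+e,\qquad a,b,d\ge1,\quad c,e\ge0 .$$

**Lemma 6.3:** If $c=0$, then every recursively enumerable relation is available.

**Proof:** We show that $g$ encodes multiplication on the set $U=1+a\mathbb N$, and derive this multiplication table.

For $p\in\mathbb N$ let $[p]$ be the positive rational $1+ap/(bd)$. Then $[p+bd]=[p]+a$. Each element of $U$ is $[p]$ for a unique multiple $p$ of $bd$, its *code*. Let $\mathrm{Mul}(P,Q,R)$ be

$$\exists X,Y\ \big(G(X,0,P+e)\ \&\ G(0,Y,Q+e)\ \&\ G(X,Y,R+e)\big).$$

The first two atoms say that $P=dX$ and $Q=bY$. Given these, the third is equivalent to $[P][Q]=[R]$.

If $\xi,\eta\in U$ have codes $p,q$, then the *pair* $(\xi,\eta)$ is the true atom $G(p/d,q/b,\cdot)$. Since $g$ is linear in each variable, finitely many lines contain both axes and all pairs with $\min(\xi,\eta)\le a^2+a+1$. Assume these derived. Then Mul is derived at the codes of $\xi,\eta,\xi\eta$ as soon as the pair $(\xi,\eta)$ is.

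For each integer $i$ with $|i|\le a$, consider the rule

$$\xi\eta=\zeta\ \leftarrow\ \xi=\delta+a\ \ \&\ \ \nu\eta=\delta\omega+ia\ \ \&\ \ \nu\zeta=\delta(\xi\omega+ia)+ia^2 .$$

It is true for positive rationals, since its condition gives $\nu\zeta=\xi(\delta\omega+ia)=\xi\nu\eta$. Translate it as follows. Replace the variables by codes, products by Mul, and additions of multiples of $a$ by successors. If $P,Q,R$ are the codes of $\xi,\eta,\zeta$, take $G(X,Y,R+e)$ as the conclusion, and add the first two atoms of Mul to the condition. The resulting sentence is true.

We derive the remaining pairs in lexicographic order. Given $(\xi,\eta)$, write $\delta=\xi-a=1+am$, with $m\ge1$. By Dirichlet's pigeonhole argument, two of $0,\eta,\dots,m\eta$ are within $\delta/(m+1)\le a$ of each other modulo $\delta$. Hence there are integers with

$$t\eta+i=\delta s,\qquad 1\le t\le m,\qquad |i|\le a .$$

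Put $\nu=\delta-at$ and $\omega=\eta-as$. Then $\nu\in U$ and $\nu\eta=\delta\omega+ia$. As $\eta>a^2$, both $s$ and $\omega$ are positive, so $\omega\in U$ and $\omega<\eta$. As $\xi>a^2$, also $\xi\omega+ia\in U$. The condition of the rule thus holds with $\zeta=\xi\eta$. Each product in it is either $(\xi,\omega)$ or has a first factor less than $\xi$. So $(\xi,\eta)$ is derived.

Next we adapt Robinson's identity. For positive rationals,

$$(\xi\zeta+a)(\eta\zeta+a)=\zeta^2(\xi\eta+2a)+a^2\iff\xi+\eta=2\zeta .$$

Its translation $\mathrm{Mid}(P,Q,R)$ implies $P+Q=2R$, and is derived for all codes that satisfy this equation. The formula $\exists R\,(\mathrm{Mid}(P,Q,R)\ \&\ \mathrm{Mid}(S,0,R))$ satisfies Lemma 2.3(2) with modulus $2bd$, so addition is available. The pairs $(\xi,\xi)$ then make the quadratic $g(bu,du)=bd(au^2+2u)+e$ available. Apply Lemma 2.3(3). ■

**Lemma 6.4:** If $c\ge1$, then every recursively enumerable relation is available.

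**Proof:** Put $A(x)=ax+b$, $J=1+a^2$ and $e_1=a^2e-b(ad-bc)$. Then

$$a^2g(x,y)=A(x)\,(a^2y+acx+ad-bc)+e_1 .$$

Replacing $x$ by $Jx+ab=x+aA(x)$ multiplies the first factor by $J$ and adds $a^2cA(x)$ to the second. Therefore

$$g(Jx+ab,\,y)+e_1=J\,g(x,\,y+cA(x)).\tag{$*$}$$

Assume derived the lines with $x\le ab$. Those at $x=0$ and $x=ab$ have slopes $b$ and $Jb$. So the relation $V=JU$ is available, through

$$\exists Z\ \big(G(0,V,Z+g(0,0))\ \&\ G(ab,U,Z+g(ab,0))\big).$$

Let $\mathrm{Add}(X,W,W_1)$ say that for some $r<c$ and some $Y,Y_1,Z,Z_1$,

$$W=Y+r\ \&\ W_1=Y_1+r\ \&\ G(JX+ab,Y,Z)\ \&\ G(X,Y_1,Z_1)\ \&\ Z+e_1=JZ_1 .$$

Since $g$ is injective in $y$, identity $(*)$ shows that Add implies $W_1=W+cA(X)$. Call $x$ *done* if all true atoms $G(x,y,\cdot)$ with $c\mid y$ are derived. If $x$ and $Jx+ab$ are done, then $\mathrm{Add}(x,w,w+cA(x))$ is derived for every $w$.

Every multiple $x>ab$ of $a$ can be written as $x=Jx_1+ab+r$, where $x_1$ and $r$ are multiples of $a$ and $a\le r\le Ja$. This equation gives $A(x)=JA(x_1)+ar$, and hence

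$$g(x,y+c)=g(x,y)+J\cdot cA(x_1)+acr,$$

$$g(x,0)=g(x-a,0)+2J\cdot cA(x_1)+(2acr-2bc-ca^2+ad).$$

For each $r$, turn these two equations into true sentences. The left side gives the conclusion. The condition states $x=Jx_1+ab+r$ and evaluates the right side, using Add at $x_1$ either $J$ or $2J$ times. The numbers $x_1$, $Jx_1+ab$ and $x-a$ are multiples of $a$ less than $x$. So by induction every multiple of $a$ is done.

The formula $\exists X\,(\mathrm{Add}(X,0,Q+cb)\ \&\ \mathrm{Add}(X,P,S+cb))$ implies $P+Q=S$. It is derived whenever this equation holds and $ca^2\mid Q$. By Lemma 2.3(2) addition is available, and then so is the quadratic $g(au,0)$. Apply Lemma 2.3(3). ■

### 6.2. A Quadratic Part of Rank One.

**Lemma 6.5:** Let $f=\lambda\,\ell(x)^2+\mu(x)+e$, where $\lambda>0$ is rational, $\ell$ is a linear form with positive integer coefficients of greatest common divisor 1, and $\mu$ is a linear form with natural coefficients. If the values of $f$ have bounded gaps, then $f$ is self-axiomatizable.

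**Proof:** The $k$th *slice* is the set of $x\in\mathbb N^n$ with $\ell(x)=k$. Slices are finite, and they are nonempty for all $k\ge k_0-1$, for some $k_0\ge1$.

We first move within a slice. By Dickson's lemma, the nonzero pairs $(u,v)\in\mathbb N^{2n}$ with $\ell(u)=\ell(v)$ have finitely many minimal elements. Every such pair is a sum of minimal ones. For each minimal pair include the true sentence

$$F(X+v,\,Z+\mu(v))\leftarrow F(X+u,\,Z+\mu(u)).$$

By exchanging the summands one at a time, these sentences derive a whole slice from any one of its atoms.

We next move between slices. Let $m_1$ and $m_2$ be the least and greatest of the ratios $\mu_i/\ell_i$ of coefficients. The values on slice $k$ lie between $\lambda k^2+m_1k+e$ and $\lambda k^2+m_2k+e$. So bounded gaps require $m_2\ge m_1+2\lambda$.

The ratio $\mu/\ell$ takes every rational value in $[m_1,m_2]$ on $\mathbb N^n\setminus\{0\}$. After scaling, we therefore find $v,w\in\mathbb N^n$ and $h\ge1$ with

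$$\ell(v)=\ell(w)=h,\qquad \mu(w)-\mu(v)=2\lambda h .$$

For any $X$ and $Y$, the difference $f(X+jv)-f(Y+jw)$ has degree at most one in $j$. Hence the following sentence is true for every integer $c$:

$$F(X+2v,Z_2)\leftarrow F(X,Z_0)\ \&\ F(X+v,Z_1)\ \&\ \bigwedge_{j=0}^{2}\big(F(Y+jw,W_j)\ \&\ Z_j=W_j+c\big).$$

For each $k$ with $k_0\le k<k_0+h$, choose $p$ in slice $k$ and $q$ in slice $k-1$. Include the sentence with $c=f(p)-f(q)$. By the choice of $v$ and $w$, we have $f(p+jv)-f(q+jw)=c$ for all $j$.

For $j\ge2$, the instance $X=p+(j-2)v$, $Y=q+(j-2)w$ derives an atom of slice $k+jh$ from atoms of lower slices. Include the slices below $k_0+2h$ as facts. Induction now derives every slice. ■

### 6.3. A Quadratic Part of Higher Rank.

Here we first define arithmetic in $M_f$. We then have to avoid the circularity noted in Section 1.2, that a definition uses atoms larger than its arguments.

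**Definition 6.6:** A positive definition of a relation in $M_f$ is *tame* if there is a constant $\kappa$ such that, for $m\ge2$, every tuple of the relation with entries at most $m$ satisfies the definition through true atoms whose arguments are at most $m^\kappa$.

**Lemma 6.7:** Suppose that setting all but two variables of $f$ to zero leaves

$$g(x,y)=ax^2+bxy+cy^2+dx+ey+g(0,0),$$

with $a,c\ge1$ and $\Delta=b^2-4ac\ne0$. Then addition and multiplication have tame definitions.

**Proof:** We construct a rational symmetry of $g$ by the Cayley transform. Put

$$B=\begin{pmatrix}-b&-2c\\2a&b\end{pmatrix},\qquad v=\begin{pmatrix}-e\\d\end{pmatrix}.$$

Then $B^2=\Delta I$, and $Bp+v$ is orthogonal to the gradient of $g$ at $p$. Take a large integer $m$ coprime to $\Delta$, and put $k=m^2-\Delta=\det(mI\pm B)>0$. Define an affine map $q=S(p)$ by

$$(mI-B)q=(mI+B)p+2v .$$

Since $m(q-p)=B(p+q)+2v$, the vector $q-p$ is orthogonal to the gradient at $(p+q)/2$. As $g$ is quadratic, it follows that $g(S(p))=g(p)$. The linear part of $S$ is

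$$\sigma=\frac{(m^2+\Delta)I+2mB}{k}=\frac1k\begin{pmatrix}\alpha&-\beta\\\gamma&\delta\end{pmatrix},$$

where $\alpha,\beta,\gamma,\delta$ are positive integers and $\alpha\delta+\beta\gamma=k^2$. It maps $h_1=(k,0)$ to $(\alpha,\gamma)$, and $h_2=(\beta,\alpha)$ to $(0,k)$.

Choose integers with $mi+kj=1$. Then $S(-iv)=iv+2j(mI+B)v$ is an integer point. Adding a large multiple of $h_1+h_2$ to $-iv$ gives $p_0\in\mathbb N^2$ with $q_0=S(p_0)\in\mathbb N^2$.

Let $\Theta(p,q)$ be the positive formula which says that

$$g(p_0+p+h)=g(q_0+q+\sigma h)\qquad\text{for }h=0,\ h_1,\ h_2 .$$

The right side equals $g(p_0+\sigma^{-1}q+h)$. The difference of the two sides is affine in $h$, and its gradient is the Hessian of $g$ applied to $p-\sigma^{-1}q$. The Hessian is invertible and $h_1,h_2$ are independent. So $\Theta(p,q)$ holds if and only if $q=\sigma p$.

Now consider the following formula in $s,t,r$, with the other variables existentially quantified:

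$$\Theta((x,0),(r,u_1))\ \&\ \Theta((x,y),(t,u_2))\ \&\ \Theta((s,u_3),(0,y)).$$

It implies $kr=\alpha x$, $kt=\alpha x-\beta y$ and $ks=\beta y$, and so $s+t=r$. Conversely, let $s$ and $t$ be multiples of $\alpha\beta$, and let $r=s+t$. Then $x=kr/\alpha$ and $y=ks/\beta$ are multiples of $k$. The formula holds with the natural numbers $u_1=\gamma x/k$, $u_2=(\gamma x+\delta y)/k$ and $u_3=\alpha y/k$. All arguments of its atoms are $O(1+r^2)$.

The formula of Lemma 2.3(2) is therefore a tame definition of addition. The formulas for squaring and multiplication in Lemma 2.3(3), with $q(x)=g(x,0)$, are then tame as well. ■

**Lemma 6.8:** Let $f$ be a polynomial with natural coefficients such that $f(x)\ge x_i^2$ for all $x$ and $i$. If its values have bounded gaps, and addition and multiplication have tame definitions in $M_f$, then $f$ is self-axiomatizable.

**Proof:** We describe the arguments of an atom by much smaller numbers, and check the atom by arithmetic on those numbers only.

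Choose $K$ such that every $m>K$ has the form $f(v)+r$ with $1\le r\le K$. In this case $f(v)<m$ and $v_i\le\sqrt m$.

A *name of depth* 0 is a variable. A name of depth $j+1$ is either a constant at most $K$, or an expression $f(N_1,\dots,N_n)+r$, where $1\le r\le K$ and the $N_i$ are names of depth $j$ with disjoint variables. Up to renaming, there are finitely many names of each depth.

A name $N$ denotes a polynomial $N(t)$ in its variables. The equation $X=N(t)$ is expressed by a positive formula with one atom for each occurrence of $f$. By induction on $j$, every number $m$ equals $N(t)$ for some name of depth $j$, with all $t_i\le m^{2^{-j}}$ and with all these atoms having values less than $m$.

Let $\kappa$ serve for both tame definitions, and fix $j$ with $2^j>2\kappa$. Take names $N_0,\dots,N_n$ of depth $j$ with disjoint variables, listed together as $t$. Put $P(t)=f(N_1(t),\dots,N_n(t))$ and $s=2+\sum t_i$. Choose a constant $D\ge1$ such that $P(t)$ and $N_0(t)$ are always at most $s^D$.

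Gödel's moduli $q_i=1+i\,D!\,s$, for $1\le i\le D$, are pairwise coprime, and their product exceeds $s^D$. Thus $P(t)=N_0(t)$ if and only if the two sides are congruent modulo every $q_i$.

Let $E(t)$ be the following positive formula, written with the tame definitions. It computes $s$ and the $q_i$. For each $i$ it evaluates both polynomials one operation at a time, replacing each result $u$ by some $r$ with $u=wq_i+r$, and it requires the two final results to be equal.

For any choice of witnesses, $E(t)$ implies all the congruences, and hence $P(t)=N_0(t)$. If this equation holds, we may choose least residues. Then every number added, multiplied or obtained is $O(s^2)$, so $E(t)$ holds through atoms with arguments $O(s^{2\kappa})$.

For each of the finitely many choices of names, include the true sentence

$$F(X_1,\dots,X_n,X_0)\leftarrow X_0=N_0(t)\ \&\ \cdots\ \&\ X_n=N_n(t)\ \&\ E(t).$$

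Let $f(x)=z$, and name $z$ and the $x_i\le z$ as above. The atoms used for naming have values less than $z$. Also $s=O(z^{2^{-j}})$, so the atoms used for $E$ have arguments $O(z^{2\kappa/2^j})$. These are less than $z$ when $z$ is large.

Thus every true atom with a sufficiently large value follows from true atoms with smaller values. Finitely many true atoms remain, and we include them as facts. ■

### 6.4. Combining the Cases.

**Proof of Theorem 6.1:** Clearly 1 implies 2.

Suppose first that some variable $y$ is not squared. Then $f=A(x)y+B(x)$, with $A$ nonzero and of degree at most one. Setting the other variables to 1 gives an infinite arithmetic progression of values, so 3 holds. We show that 1 holds too.

If $A$ is constant, use Lemma 6.2. Otherwise choose a variable $x$ of $A$, replace $x$ and $y$ by their successors, and set the remaining variables to zero. This gives a polynomial $g$ and an atom $G$ as in Section 6.1. By Lemma 6.3 or 6.4 the graph of $f$ is available, and Lemma 2.3(1) applies.

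Suppose now that every variable is squared. Then $f(x)\ge x_i^2$, so 2 implies 3 by Theorem 5.2. Assume 3, and write the quadratic part as $\sum_{i\le j}a_{ij}x_ix_j$.

If $a_{ij}^2\ne4a_{ii}a_{jj}$ for some $i<j$, then Lemmas 6.7 and 6.8 give 1. Otherwise the quadratic part is $(\sum_i\sqrt{a_{ii}}\,x_i)^2$. The ratios $\sqrt{a_{jj}/a_{11}}=a_{1j}/(2a_{11})$, for $j>1$, are positive rationals. So $f$ has the form required by Lemma 6.5, which gives 1. ■

**Corollary 6.9:** $x^2+y^2+w^2$ is self-axiomatizable, and $x^2+y^2$ is not.

**Proof:** By Legendre's three-square theorem, every number congruent to 1 modulo 4 is a sum of three squares. By Landau's theorem, the sums of two squares have density zero. ■

The polynomial $(x+y)^2+3x+y$ of Figure 1-2 is twice Cantor's pairing function, so it takes every even value. The cubic $xy^2+x^2+y$ takes every value, already at $x=0$, but by Theorem 5.2 it is not self-axiomatizable. The restriction on the degree in Theorem 6.1 is therefore necessary.

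## 7. Concluding Remarks.

The two uses of an auxiliary predicate in Shapiro's arithmetic examples are of different kinds. Exponentiation has no finite theory without one. Multiplication does, and what addition contributes is a recursion on smaller inputs. Theorem 4.2 shows that this contribution cannot be replaced.

Our theories are axiomatizations in the logical sense, and we make no claim that a depth-first Prolog interpreter terminates on them. Three questions are left open:

1. Does times alone have an axiomatization with derivations of polynomial length?
2. Does it have one in which the derivation of a product uses no larger product?
3. Which polynomials of higher degree are self-axiomatizable? We do not know the answer for $xy^2$.
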